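# Percolation of the empirical characteristic function: the critical level and self-consistent density estimation

Claude

*Autonomous unpublished manuscript*

**Summary.** The self-consistent density estimator retains the connected component of the origin in the set where the empirical characteristic function has modulus above roughly $2/\sqrt n$. We study the level at which such sets stop having unbounded components, assuming a finite second moment and a polynomially decaying characteristic function. For every bivariate law of this kind, that level multiplied by $\sqrt n$ converges in probability to a positive constant, the critical level of an associated Gaussian field. In every dimension $d\ge2$, with probability tending to one, all components above the Gaussian critical level have diameter at most $\exp(\log^8 n)$. For two standard smoothness classes, any fixed admissible threshold above the critical level gives integrated squared error of the order of the best kernel estimator. A suitable threshold can be computed from the data, and the default one works for bivariate normal samples. The percolation results hold for all phase shifts at once. They imply that a planar sum of $n$ waves with random frequencies has open level lines only at heights $o_P(\sqrt n)$.

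## 1. Introduction

Information-theoretic measures of causal asymmetry depend on the density estimates behind them. Purkayastha and Song (2022) base their directed mutual information on the self-consistent estimator (SCE) of Bernacchia and Pigolotti (2011), in the multivariate form known as fastKDE (O'Brien et al., 2016). The SCE has no bandwidth. It thresholds the empirical characteristic function (ECF) and keeps the connected component containing the origin. The guarantees of Purkayastha and Song rest on assumptions about the volume of this random set, and their Remark 2 asserts without proof that it is bounded.

Boundedness is a percolation question. The ECF is almost periodic, so the set above the threshold always has infinite volume. On a bounded window far from the origin, the rescaled ECF resembles a Gaussian field. This approximation does not decide whether unbounded components exist. For fixed $n$ the whole function is determined by $n$ points and has no decay of correlations. Even uniform consistency fails at exponentially large frequencies (Csörgő and Totik, 1983).

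We show that the Gaussian field nevertheless controls all scales. In the plane we identify the limiting percolation level of the ECF for every law with a finite second moment and polynomial Fourier decay, without any symmetry assumption. In higher dimensions we prove boundedness above the Gaussian critical level. We then obtain the oracle rate for the SCE on two smoothness classes, with a threshold computed from the sample. Oracle inequalities were known for other Fourier estimators, such as univariate block shrinkage (Efromovich, 2008) and thresholding at order $\sqrt{\log n/n}$ (Ammous, Dedecker and Duval, 2023). Connectedness makes a threshold of order $1/\sqrt n$ sufficient.

The closest work on percolation concerns the limiting field. Muirhead, Rivera and Vanneuville (2020) located the transition for real planar Gaussian fields without positive correlations, under symmetry assumptions. Muirhead (2023) proved nontriviality of the transition under weak correlation decay. For finite sums of waves, the description of open level lines is Novikov's problem, surveyed by Dynnikov, Maltsev and Novikov (2023). Maltsev and Novikov (2003) proposed studying its limit of many quasi-periods as a percolation problem. We know of no earlier theorem identifying the limiting percolation level for random frequencies.

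Section 2 defines the critical level and Section 3 states the main results. Section 4 treats normal data and Section 5 gives the application to Novikov's problem. Section 6 discusses limitations. Proofs are in the Appendix.

## 2. Crossing levels and the critical level

***The ECF with phases.*** Let $X_1,\dots,X_n$ be independent with law $\mu$ on $\mathbb R^d$, $d\ge2$, and characteristic function $\phi$. We assume throughout that
$$
E|X_1|^2<\infty,\qquad |\phi(t)|\le C_0|t|^{-a}\quad\text{for some }a\in(0,1). \tag{A}
$$
Singular laws, such as the uniform law on the unit circle in the plane, are allowed. For $\theta\in\mathbb T^n=(\mathbb R/2\pi\mathbb Z)^n$, put
$$
F_\theta(t)=n^{-1/2}\sum_{j=1}^n\exp(it\cdot X_j+i\theta_j).
$$
The ECF is $\mathcal C=F_0/\sqrt n$.

***The Gaussian field.*** Let $Z$ be the centred stationary complex Gaussian field with
$$
E\,Z(t)\overline{Z(s)}=\phi(t-s),\qquad E\,Z(t)Z(s)=0.
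$$
Since $E|Z(t)-Z(s)|^2\le E|X_1|^2|t-s|^2$, we may take $Z$ continuous.

***Crossing levels.*** Fix a 1-Lipschitz function $\chi:\mathbb C\to\mathbb R$. The main examples are the modulus and the real part. For a family $\Gamma$ of subsets of a bounded set, define
$$
T_\Gamma(F)=\sup_{\gamma\in\Gamma}\ \inf_{t\in\gamma}\chi(F(t)).
$$
This functional is 1-Lipschitz in the supremum norm. The *shell of radius $L$* is $\{L\le|t|\le2L\}$. A *crossing* is a path in the shell joining its two boundary spheres. We write $T_L$ when $\Gamma$ is the family of crossings.

***The critical level.*** Define
$$
\ell_*(\chi)=\inf\Big\{\ell:\ \liminf_{L\to\infty}P\{T_L(Z)>\ell\}=0\Big\},\qquad \ell_c=\ell_*(|\cdot|).
$$
The Appendix shows that $\ell_*(\chi)$ is finite and invariant under invertible linear changes of coordinates. Translating $\mu$ multiplies $Z$ by a function of modulus one, so $\ell_c$ is an affine invariant of $\mu$.

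## 3. Percolation and estimation

***Behaviour at all scales.*** The first theorem passes from $Z$ to a finite sum on the whole of $\mathbb R^d$.

**Theorem 1.** *Assume* (A) *and let $\ell>\ell_*(\chi)$. With probability tending to one, simultaneously for all $\theta\in\mathbb T^n$, every connected component of $\{\chi(F_\theta)\ge\ell\}$ has diameter at most $\exp(\log^8n)$.*

In the plane the level in Theorem 1 is exact.

**Theorem 2.** *Assume* (A) *and $d=2$. Then $\ell_*(-\chi)=-\ell_*(\chi)$. For each $\ell<\ell_*(\chi)$, with probability tending to one, the set $\{\chi(F_\theta)>\ell\}$ has exactly one unbounded component for every $\theta$. Moreover $0<\ell_c<\infty$, and*
$$
\sup\big\{\ell:\ \{|\mathcal C|\ge\ell/\sqrt n\}\text{ has an unbounded component}\big\}\ \xrightarrow{\ P\ }\ \ell_c .
$$

***The self-consistent estimator.*** For $b\ge2$, let $A_n(b)$ be the component of the origin in $\{|\mathcal C|\ge b\sqrt{n-1}/n\}$. Put
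$$
\hat\phi(t)=\frac{n\,\mathcal C(t)}{2(n-1)}\left\{1+\sqrt{1-\frac{4(n-1)}{n^2|\mathcal C(t)|^2}}\right\}\quad\text{on }A_n(b),
$$
and $\hat\phi=0$ elsewhere. When $A_n(b)$ is bounded, $\hat f$ is obtained by Fourier inversion. The usual SCE has $b=2$.

For a square-integrable density $f$, the smallest mean integrated squared error among all kernels, including those that depend on $f$, is
$$
\mathcal R_n=(2\pi)^{-d}\int\frac{|\phi|^2(1-|\phi|^2)}{1+(n-1)|\phi|^2}
$$
(Watson and Leadbetter, 1963). We consider laws that satisfy one of the following conditions in some linear coordinates. Neither the coordinates nor the exponents need be known.

* (S1) $|\phi(t)|\asymp(1+\sum_i|t_i|^{\beta_i})^{-1}$, where $\beta_i>0$ and $\sum_i1/\beta_i<2$.
* (S2) $|\phi(t)|\asymp\exp(-|t|^\beta)$, where $\beta>0$.

**Theorem 3.** *Assume* (A) *and take $\chi=|\cdot|$.*

*(a) If $\theta$ is uniform on $\mathbb T^n$ and independent of the sample, then $\hat\ell=T_{\log n}(F_\theta)$ converges in probability to $\ell_c$.*

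*(b) Assume also* (S1) *or* (S2). *Let $b_n\ge2$ be possibly random, with $P(b'\le b_n\le b'')\to1$ for constants $b''\ge b'>\ell_c$. Then $A_n(b_n)$ is bounded with probability tending to one, its volume is $O_P(n\mathcal R_n)$, and*
$$
\int(\hat f-f)^2=O_P(\mathcal R_n).
$$
*In particular, this holds for $b_n=\max(2,\hat\ell+0.05)$.*

**Remark 1.** Under (S2), or under (S1) with $\sum_i1/\beta_i<1$, the volume of the filter is $o_P(\sqrt n)$. This establishes, in probability, a growth bound that Purkayastha and Song assume. Their further assumption that the complement of the filter has vanishing volume is incompatible with that bound, and we do not use it.

## 4. Example: bivariate normal data

The default threshold is safe when $\ell_c<2$. This can be verified for normal data by an explicit calculation.

**Theorem 4.** *Every nondegenerate bivariate normal law has $\ell_c\le1.9$. Hence the usual SCE has a bounded filter with probability tending to one, and its integrated squared error is $O_P(\log n/n)$.*

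## 5. Application: level lines of quasi-periodic functions

Let $d=2$ and $V_\theta(t)=\sum_{j=1}^n\cos(t\cdot X_j+\theta_j)$. The heights at which some $V_\theta$ has an unbounded level component form an interval (Dynnikov et al., 2023). Contraction of this interval to a point has been proposed as the criterion for a quasi-periodic potential to behave like a random one (Maltsev, 2023). The natural unit of height is $\sqrt n$.

**Corollary 1.** *Assume* (A) *and fix $\delta>0$. With probability tending to one, for all $\theta$ and all $|y|\ge\delta\sqrt n$, every component of $\{V_\theta=y\}$ has diameter at most $\exp(\log^8n)$.*

*Proof.* Since $-Z$ has the law of $Z$, we have $\ell_*(-\mathrm{Re})=\ell_*(\mathrm{Re})$. By Theorem 2 both are zero. Apply Theorem 1 to $\pm\mathrm{Re}$. ∎

For standard normal frequencies, the plane $\{(t\cdot X_j)_{j\le n}:t\in\mathbb R^2\}$ is uniform on the Grassmannian. The boundedness statement therefore covers a proportion $1-o(1)$ of all plane directions for the periodic function $\sum_j\cos z_j$.

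## 6. Discussion

In the plane, a single Gaussian constant gives the limiting percolation level of the ECF. In every dimension that constant can be estimated, and under (S1) or (S2) a threshold above it gives the SCE the oracle rate.

For $d\ge3$ we prove only the bounded half of the transition. Below $\ell_c$ in the plane we obtain an unbounded component, but we do not show that it contains the origin. Corollary 1 does not say that the interval of open level lines is a single point for fixed $n$. Finally, our results concern the density estimation step of directed mutual information. They do not establish a central limit theorem or a causal interpretation for that statistic.

## Appendix

The letters $c,C$ denote positive constants that may change from line to line. Two points of a connected subset of $\{\chi(F)\ge\ell\}$ can be joined by a path in $\{\chi(F)>\ell-\delta\}$, for any $\delta>0$. We use this without comment.

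We also use the following *covering fact*. Let $R\ge L$. A path that starts in $B(0,R)$ and reaches distance $3L$ from its start crosses one of $O((R/L)^d)$ fixed translates of the shell of radius $L$. This fact gives the linear invariance of $\ell_*(\chi)$.

### A.1 Proof of Theorem 1

The first lemma is a one-sided restricted isometry bound in the spirit of Rudelson and Vershynin (2008). Its proof uses Maurey's sampling method level by level, as in Haviv and Regev (2017).

**Lemma 1.** *Fix $C_1$. With probability tending to one, every $g(x)=\sum_kb_ke^{it_k\cdot x}$ with $\sum_k|b_k|\le1$ and $|t_k|\le n^{C_1}$ satisfies*
$$
\frac1n\sum_j|g(X_j)|^2\le C\int|g|^2d\mu+C\frac{\log^3n}{n}.
$$

*Proof.* We may assume $\max_j|X_j|\le n$. Rounding the $t_k$ to $n^{-2}\mathbb Z^d$ changes $g$ by $O(1/n)$, both at the sample points and in $L^2(\mu)$. After rounding, $g$ lies in the convex hull of a fixed set of $n^C$ functions $2i^re^{it\cdot x}$, $0\le r\le3$.

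For dyadic $u\in[n^{-1/2},1]$, let $m=\lceil Cu^{-2}\log n\rceil$. Consider all averages $h$ of $m$ functions from this set. A binomial variable $N$ satisfies $P(N>2EN+y)\le e^{-y}$. By a union bound, with probability tending to one, all $u$ and $h$ satisfy
$$
\#\{j:|h(X_j)|>u/2\}\le2n\mu(|h|>u/2)+Cm\log n .
$$
Given $g$, draw $m$ functions from its convex representation. By Hoeffding's inequality, some such average has $|g-h|\le u/4$ at all sample points and outside a set of $\mu$-measure $1/n$. Thus
$$
\#\{j:|g(X_j)|>u\}\le2n\mu(|g|>u/4)+Cu^{-2}\log^2n.
$$
Multiply by $u^2$ and sum over the $O(\log n)$ values of $u$. ∎

Write $P_\theta$ for probability over uniform phases, given the sample. Under $P_\theta$ the field $F_\theta$ is stationary.

**Lemma 2.** *For $\delta\in(0,1)$ there is $p_0=c\delta^C$, with $c,C$ depending only on $a,C_0,d$, such that the following hold for fixed $L_0\ge1$ and $\ell$.*

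*(i) If $P\{T_{L_0}(Z)>\ell\}\le p_0$, then $P\{T_L(Z)>\ell+\delta\}\le C'\exp(-L^{c})$ for some $C'$ and all $L\ge1$.*

*(ii) There are nonrandom radii $R=R_n\to\infty$, with $R\le n^{7/a}$, such that with probability tending to one*
$$
P_\theta\{T_{L_0}(F_\theta)>\ell\}\le p_0\quad\Longrightarrow\quad P_\theta\{T_R(F_\theta)>\ell+\delta\}\le\exp(-n/\log^4n).
$$

*Proof.* Take $L\ge1$, an integer $N\ge2$, and $R=4NL$. The shell of radius $R$ contains the layers
$$
\mathcal S_k=\{R+4(k-1)L\le|t|\le R+(4k-1)L\},\qquad 1\le k\le N.
$$
Let $\Psi$ be the average of their $N$ crossing levels. Then $T_R\le\Psi$. By the covering fact, there is $c_0=c_0(d)$ such that $\Psi$ has a median at most $\ell$ whenever $T_L>\ell$ has probability at most $c_0N^{-d}$.

We have
$$
|\Psi(F)-\Psi(F')|\le\sup\Big|\sum_kb_k(F-F')(t_k)\Big|,
$$
where the supremum is over $t_k\in\mathcal S_k$ and $|b_k|=1/N$. Since $|t_k-t_l|\ge|k-l|$, the function $g(x)=\sum_kb_ke^{it_k\cdot x}$ satisfies
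$$
\int|g|^2d\mu=E\Big|\sum_kb_kZ(t_k)\Big|^2\le CN^{-a}.
$$
So $\Psi(Z)$ is a Lipschitz function of independent standard normal variables, with squared constant $\sigma^2\le CN^{-a}$.

For the finite sum, $\sum_kb_kF_\theta(t_k)=n^{-1/2}\sum_je^{i\theta_j}g(X_j)$. By Cauchy–Schwarz and Lemma 1, $\Psi(F_\theta)$ is Lipschitz in $\theta$ with $\sigma^2\le C(N^{-a}+n^{-1}\log^3n)$, provided $2R\le n^{7/a}$. A uniform phase is a Lipschitz image of a normal variable. In both cases Gaussian concentration gives
$$
P(T_L>\ell)\le c_0N^{-d}\quad\Longrightarrow\quad P(T_{4NL}>\ell+\delta)\le\exp(-c\delta^2/\sigma^2). \tag{1}
$$

Iterate (1) with
$$
N_0=\lceil(C/\delta)^{8/a}\rceil,\quad N_{k+1}=N_k^2,\quad L_{k+1}=4N_kL_k,\quad \delta_k=\frac{\delta}{2(k+1)^2},
$$
and take $p_0\le c_0N_0^{-d}$. For $Z$, step $k$ yields probability at most $\exp(-N_k^{a/2})\le c_0N_{k+1}^{-d}$, so the iteration continues. Also $L_k\le L_0N_k^2$. For $3L_{k+1}\le L\le3L_{k+2}$, the covering fact gives the bound $CN_k^{2d}\exp(-N_k^{a/2})$. This proves (i).

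For (ii), stop after the first step with $N_k\ge n^{1/a}$. Then $N_k\le n^{2/a}$ and $k=O(\log\log n)$, and all radii used are at most $n^{7/a}$ for large $n$. At any step where $n^{-1}\log^3n$ dominates $\sigma^2$, the bound in (1) is at most $\exp(-n/\log^4n)$. This is small enough to continue, and it applies at the last step. ∎

Taking $L_0=1$ and $\ell$ large in (i) shows that $\ell_*(\chi)<\infty$. If two open sets cover a square, one contains a path joining opposite sides. With (i) and the covering fact, this gives
$$
-\ell_*(-\chi)\le\ell_*(\chi). \tag{2}
$$
Hence $\ell_*(\chi)$ is finite.

*Proof of Theorem 1.* We eliminate the exceptional phases by using the randomness of the frequencies. This strategy is familiar from quasi-periodic localization (Bourgain and Goldstein, 2000).

Choose $\ell_0>\ell_*(\chi)$ and $\delta\in(0,1)$ with $\ell_0+4\delta<\ell$. Given $\varepsilon>0$, choose $L_0$ with $P\{T_{L_0}(Z)\ge\ell_0\}<\varepsilon p_0$. With uniform phases, $F_\theta$ converges in law to $Z$ uniformly on compact sets, because its summands are bounded and have square-integrable Lipschitz constants (van der Vaart, 1998, Example 19.7).

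Write $F_{\theta,x}$ for the sum with frequencies $x=(x_j)$. Let $\mathcal X$ be the set of $x$ satisfying
$$
\max_j|x_j|\le n,\qquad P_\theta\{T_R(F_{\theta,x})>\ell_0+\delta\}\le\exp(-n/\log^4n).
$$
By Markov's inequality and Lemma 2(ii), the sample $X$ lies in $\mathcal X$ with probability at least $1-\varepsilon-o(1)$.

Put $Q=n^{8/a}$ and $J=\lceil\log^6n\rceil$. Suppose $X\in\mathcal X$ and the conclusion fails. Translation by $s$ changes $\theta$ to $\theta+s\cdot X$, where $s\cdot X=(s\cdot X_j)_j$. Hence, for some $\theta$, a path in $\{\chi(F_\theta)>\ell_0+4\delta\}$ joins the origin to distance $Q^J$. For each $i\le J$, choose $s_i\in\mathbb Z^d$ within $\sqrt d$ of a point of this path of norm $Q^i$. The path crosses the shell of radius $R$ about each $s_i$.

Round $\theta$ to a grid of mesh $2\pi/n$. Partition frequency space into cubes of side $1/(nR)$. In each product of $n$ cubes that meets $\mathcal X$, fix a representative $x^\circ\in\mathcal X$. Rounding $\theta$, and replacing $X$ by $x^\circ$ in the second subscript only, changes the fields by $O(n^{-1/2})$ on $B(0,2R)$. Therefore
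$$
T_R(F_{\theta+s_i\cdot X,\ x^\circ})>\ell_0+2\delta\qquad(1\le i\le J). \tag{3}
$$
There are at most $n^{Cn}$ choices of $(\theta,x^\circ,s_1,\dots,s_J)$. Fix one.

Add to the phases in (3) independent noises $\zeta_{ij}$ having the Fejér density of order $n^3$. Their Fourier coefficients lie in $[0,1]$ and vanish beyond $n^3$, and $P(|\zeta_{ij}|>1/n)\le Cn^{-2}$. With probability at least $1/2$ all noises are at most $1/n$, and then (3) persists at level $\ell_0+\delta$.

Let $m\in\mathbb Z^J$ have entries bounded by $n^3$ and last nonzero entry in position $i$. Then $|\sum_lm_ls_l|\ge Q^i/2$. By Fourier inversion, the vector $(s_i\cdot X_j+\zeta_{ij})_{i\le J}$ has density at most
$$
1+\sum_{i=1}^J(2n^3+1)^iC_0(Q^i/2)^{-a}\le2
$$
relative to the uniform law on $\mathbb T^J$. These vectors are independent over $j$. Since $x^\circ\in\mathcal X$, the probability of (3) is at most
$$
2^{n+1}\exp(-Jn/\log^4n)\le2^{n+1}\exp(-n\log^2n).
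$$
The sum over the $n^{Cn}$ choices tends to zero. Let $\varepsilon\to0$. ∎

### A.2 Proof of Theorem 2

The next lemma uses superconcentration (Chatterjee, 2014; Tanguy, 2015), which Muirhead et al. (2020) applied to crossing levels. That method requires the location of the crossing level to be delocalized. Here delocalization comes from averaging over translations.

**Lemma 3.** *Let $d\ge2$, let $e$ be a unit vector, and put $\Gamma^r=\{\gamma+se:\gamma\in\Gamma,\ |s|\le r\}$ for $r\ge2$. Then*
$$
\min\big[P\{T_\Gamma(Z)>\ell\},\ P\{T_{\Gamma^r}(Z)\le\ell-\delta\}\big]\le C\exp(-c\delta\sqrt{\log r}),
$$
*where $c,C$ depend only on $a,C_0,d$.*

*Proof.* We may assume $r$ is large. Put $m=\lfloor r/2\rfloor$, and let $\Psi$ be the average of $T_{\Gamma^m+je}(Z)$ over integers $|j|\le m$. Since $T_\Gamma\le\Psi\le T_{\Gamma^r}$, it suffices to prove the stated bound for $P(|\Psi-E\Psi|\ge\delta/2)$.

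Take $e$ as a coordinate vector. Replace $Z$ by its piecewise constant approximation on $k^{-1}\mathbb Z^d$. Our bounds will not depend on $k$, so we can let $k\to\infty$ at the end. Now $\Psi$ is a Lipschitz function of a finite standard normal vector $\xi$.

Let $\pi_j$ be the lexicographically first relevant grid point at which $\chi(Z)$ equals the $j$th term of the average. Almost surely, that term has the gradient of $\chi(Z(t))$ at $t=\pi_j$. Let $\nu$ be the empirical measure of the $\pi_j$.

Partition space into cubes $q$ of side $\sqrt r$, and let $\nu_q$ be the $\nu$-mass of the concentric cube of triple side. By stationarity, $\pi_j$ has the law of $\pi_0+je$. Thus $E\nu_q\le C/\sqrt r$. Also $\sum_q\nu_q\le3^d$.

Let primes denote evaluation at a copy of $\xi$ having correlation $\rho$ with it. The gradients of $\chi(Z(t))$ and $\chi(Z'(t'))$ have inner product at most $|\phi(t-t')|$. Hence
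$$
\langle\nabla\Psi,\nabla\Psi'\rangle\le C_0r^{-a/2}+\sum_q\nu_q\nu_q'.
$$
Hypercontractivity states that $E(gg')\le\|g\|_{1+\rho}^2$. For $g=e^{\beta\Psi/2}\nu_q$, Hölder's inequality and $\nu_q\le1$ give
$$
\|g\|_{1+\rho}^2\le E(e^{\beta\Psi}\nu_q)\,(E\nu_q)^{(1-\rho)/(1+\rho)}.
$$
The identity $\operatorname{Var}g=\int_0^1E\langle\nabla g,\nabla g'\rangle d\rho$, applied to $e^{\beta\Psi/2}$, now yields
$$
\operatorname{Var}(e^{\beta\Psi/2})\le\kappa\beta^2Ee^{\beta\Psi},\qquad \kappa=C/\log r.
$$
So $Ee^{\beta\Psi}\le(Ee^{\beta\Psi/2})^2/(1-\kappa\beta^2)$ when $\kappa\beta^2\le1/2$. Iteration gives $Ee^{\beta(\Psi-E\Psi)}\le C$ for these $\beta$, and Markov's inequality finishes the proof. ∎

*Proof of Theorem 2.* Suppose that (2) is strict. We will show that long paths have rigid convex hulls, and that this forces a single path to visit a bounded set arbitrarily often. Deriving a contradiction from excessive tortuosity follows an idea of Bollobás and Riordan (2006).

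***Notation.*** Replacing $\chi$ by $-\chi$ if necessary, choose $\ell>\chi(0)$ and $\delta\in(0,1)$ with $\ell\pm3\delta$ strictly between the two sides of (2). Call a path *open* if $\chi(Z)>\ell$ on it.

The *cells* are the maximal closed dyadic squares of side at most one on which $Z$ oscillates by less than $\delta$. They form a locally finite, $\mathbb Z^2$-stationary tiling. The endpoints of a path in $\{\chi(Z)>\ell+\delta\}$ are joined by a chain of distinct touching cells that meet the path. They are therefore joined by an open path consisting of one segment from each cell of the chain. Call such paths, and their subpaths, *tame*.

A *frame* is a linear map $\Lambda$ with $|\Lambda t|\ge|t|$ for all $t$. Working in a frame means using the coordinates $\Lambda^{-1}t$, in which $B_r$ denotes the centred disc of radius $r$. We use only frames with $\Delta=|\det\Lambda|$ large, and set
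$$
\varepsilon=\exp\{-(\log\Delta)^{1/4}\},\qquad\eta=(\log\Delta)^{-2}.
$$
The sign $\approx$ means equality up to $C\varepsilon^c$, in Hausdorff distance $d_H$ for sets. Fix a sufficiently large absolute constant $M$.

For a compact convex set $K$, write $h_K$ for its support function on the unit circle. Its perimeter is $\operatorname{per}K=\int h_K$ and its Steiner point is $s(K)=\pi^{-1}\int u\,h_K(u)\,du$. All three are additive under Minkowski sums. For a path, they refer to its convex hull.

The field $Z\circ\Lambda$ satisfies the same covariance bound as $Z$. We have three facts.

* **(F1)** In every frame, each shell of radius at least one is crossed in $\{\chi(Z)>\ell+\delta\}$ with probability above $p_0$. The same holds for $\{\chi(Z)<\ell-\delta\}$. Otherwise Lemma 2(i) would contradict the choice of $\ell$.
* **(F2)** In every frame, with probability at least a constant $c_1>0$, a tame path joins $B_1$ to the outside of $B_M$. This follows from (F1) at radius $2M$, by covering the possible starting points and translating by $\mathbb Z^2$.
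* **(F3)** Fix $w,c>0$. In the original coordinates, the probability that a given $R\times w$ rectangle contains an open path of diameter at least $cR$ tends to zero as $R\to\infty$, uniformly over rectangles. Indeed, $|Z|$ is arbitrarily small on a disc of radius $w$ with positive probability. By Lemma 3 for $-|\cdot|$, each of boundedly many prescribed stretches of length $cR/4$ is, with probability tending to one, blocked by such a disc with $|Z|<\ell-\chi(0)$.

***Step 1: the perimeter determines the hull.*** We construct, for each frame, a nonrandom class $\mathcal K$ of convex sets and an event $G$ of probability at least $1-C\varepsilon^2$. On $G$, every open path in $B_M$ has its hull in $\mathcal K$. Moreover, all $K,K'\in\mathcal K$ satisfy
$$
d_H\big(K-s(K),K'-s(K')\big)\le C\big(|\operatorname{per}K-\operatorname{per}K'|+\varepsilon\big)^{1/2}. \tag{4}
$$

A *pattern* of a set consists of four directions from a grid of mesh $\varepsilon$ and the four support values rounded to multiples of $\varepsilon$. There are $O(\varepsilon^{-8})$ patterns. Call a pattern *popular* if, with probability at least $\varepsilon^{10}$, some open path in $B_M$ has it. Let $\mathcal K$ consist of the compact convex subsets of $B_M$ all of whose patterns are popular. A union bound gives $G$.

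Two paths must intersect if the difference of their support functions has strictly alternating signs at four cyclically ordered directions. To see this, suppose they are disjoint and take a maximizer over their union in each direction. These points lie in cyclic order on the boundary of the joint hull, which cannot be a segment, and they belong alternately to the two paths. Opposite maximizers are distinct, since otherwise their normal cone would contain an intervening direction. Paths in a disc that join alternating boundary points meet, a contradiction.

Suppose now that $K,K'\in\mathcal K$ and that $h_K-h_{K'+v}$ alternates at four directions with absolute values above $C_2\varepsilon$, where $C_2$ is large. Then $K$ meets $K'+v$, so $|v|\le2M$. Round the four directions to the grid. Let $\Gamma,\Gamma'$ be the families of paths in $B_M$ having the resulting patterns of $K,K'$.

Apply Lemma 3 along the long axis of the frame, with $r=\Delta^{1/4}$. The translations have length $o(\varepsilon)$ in the frame. Since the patterns are popular, each fixed translate of $\Gamma^r$ or $\Gamma'^r$ contains a path above level $\ell-\delta$, except with probability $C\exp(-c\sqrt{\log\Delta})$.

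Place $O(1/\varepsilon)$ points $w_i$, at spacing at most $\varepsilon$, around the circle of radius $15M$. With probability tending to one there are such paths $\gamma_i\in\Gamma^r+w_i$ and $\gamma_i'\in\Gamma'^r+v+w_i$ for all $i$. By alternation, $\gamma_i'$ meets both $\gamma_i$ and $\gamma_{i+1}$. Each path stays within $4M$ of its $w_i$. Their union therefore contains a loop winding once around the shell of radius $10M$. This contradicts the second part of (F1), so no such alternation exists.

Let $\alpha+v\cdot u$ be the best uniform approximation to $h_K-h_{K'}$ by a trigonometric polynomial of degree one, with error $\omega$. By Chebyshev's alternation theorem, $h_K-h_{K'+v}$ takes the values $\alpha\pm\omega$ alternately at four directions. Hence $\omega-|\alpha|\le C_2\varepsilon$. This function is thus everywhere at least $-C_2\varepsilon$, or everywhere at most $C_2\varepsilon$. Its $L^1$ norm is consequently $O(|\operatorname{per}K-\operatorname{per}K'|+\varepsilon)$. Removing its first harmonic preserves this bound and leaves the difference of the centred support functions. That difference has a bounded Lipschitz constant, which gives (4).

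***Step 2: subpaths fill the available positions.*** Work on $G$. Let $\gamma\subset B_M$ be open and let $p\le\operatorname{per}\gamma$. A *$p$-window* is a subpath of perimeter $p$. By continuity, the $p$-windows cover $\gamma$. Let $Y(\gamma)$ be the convex hull of their Steiner points.

By (4), the centred hulls of open paths of perimeter $q$ are within $O(\sqrt\varepsilon)$ of a single set $K_q^\circ$. Therefore
$$
d_H\big(\operatorname{conv}\gamma,\ K_p^\circ+Y(\gamma)\big)=O(\sqrt\varepsilon). \tag{5}
$$
We claim that every $z\in Y(\gamma)$ satisfies $z\approx s(\gamma')$ for some $p$-window $\gamma'$.

Put $q=\operatorname{per}\gamma$ and $\tau=\min(\varepsilon^{1/4},q-p)$. Let $S$ be the convex hull of the Steiner points of the $(q-\tau)$-windows $\beta$. Applying (5) with $q-\tau$ in place of $p$ and comparing perimeters shows that $S$ has diameter $O(\varepsilon^{1/4})$. Cancelling support functions in (5) gives a convex set $Y^\circ$ such that, up to $O(\sqrt\varepsilon)$,
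$$
Y(\beta)=Y^\circ+s(\beta),\qquad Y(\gamma)=Y^\circ+S.
$$
The function $g(x)=\operatorname{dist}(z,Y^\circ+x)^2$ has a 2-Lipschitz gradient. If $x_*$ minimizes $g$ on $S$, some $\beta$ satisfies $\nabla g(x_*)\cdot(s(\beta)-x_*)\le0$. For this window,
$$
\operatorname{dist}(z,Y(\beta))^2\le\operatorname{dist}(z,Y(\gamma))^2+C\sqrt\varepsilon .
$$
Repeat inside $\beta$. After $O(\varepsilon^{-1/4})$ steps we reach a $p$-window $\gamma'$. Nested convex sets of equal perimeter coincide, so $Y(\gamma')=\{s(\gamma')\}$. Thus $|z-s(\gamma')|=O(\varepsilon^{1/8})$.

***Step 3: a frame with a round hull.*** Call a convex set a *model* for a frame if it is $\approx$ a translate of a member of $\mathcal K$. By (F2), $\mathcal K$ has a member of every perimeter up to $M$. By (4), each model of such a perimeter is approximately realized, up to translation and with probability at least $c_1/2$, by a tame path starting in $B_1$.

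Suppose two frames differ by a map of absolutely bounded norm and inverse norm. A model of absolutely bounded perimeter for one is then a model for the other. Indeed, with positive probability it is realized while both events $G$ hold, and the realizing path lies in both discs $B_M$ if $M$ is large. We will transfer any given set only boundedly many times, so the exponent in $\approx$ stays bounded below.

Start with the frame $R\cdot\mathrm{Id}$ and a member $K$ of perimeter two. Choose the first axis along a diameter of $K$, so its horizontal extent lies in $[2/\pi,1]$. Use frames
$$
(x,y)\longmapsto(Rx,\ \alpha Rx+Wy),
$$
beginning with $\alpha=0$ and $W=R$. If a shear makes the vertical extent of $K$ at most $1/2$, apply it and halve $W$. Then replace $K$ by a member of the new class with the same perimeter.

In each frame the vertical extent is at most two. The horizontal extent changes by $o(1)$ in total over $O(\log R)$ steps. It follows that consecutive frames are comparable and that $\alpha$ stays bounded.

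Fix a large $W_0$. For large $R$ the procedure stops before $W$ falls below $W_0$, since otherwise the realization of $K$ would contradict (F3). At termination, the width of $K$ in every direction is bounded below. By John's theorem, we obtain a model $K_0$ for a frame $\Lambda_0$ in which $K_0$ lies between concentric discs of radii one and two. Both singular values of $\Lambda_0$ can be made as large as we wish.

***Step 4: an increasing sequence of models.*** Given $K_k$ and $\Lambda_k$, let $K_{k+1}$ be a member of the class for $\Lambda_k$ with twice the perimeter of $K_k$. By (5), after a translation,
$$
K_{k+1}\approx K_k+D_k \tag{6}
$$
for a convex set $D_k$ whose diameter is bounded above and below. Choose $\Lambda_{k+1}$ by John's theorem, as for $\Lambda_0$. Consecutive frames are comparable, and areas grow at least geometrically. Thus $\sum_k\eta_k$ and $\sum_k\varepsilon_k^c$ are as small as we wish.

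Choose the translations so that $K_0$ and every $D_k$ have centroid zero. A planar convex set with centroid zero satisfies $h(u)\ge\{h(u)+h(-u)\}/3$. This inequality is preserved by Minkowski sums. Summing the errors in (6) shows that every $K_k$ satisfies it with $1/4$ in place of $1/3$. Consequently
$$
B_{1/2}\subset K_k\ \text{ in frame }k,\qquad K_j\subset2K_k\ \text{ for }j\le k. \tag{7}
$$
In particular, the singular values of every $\Lambda_k$ remain large.

***Step 5: the direction of growth keeps changing.*** Call $k$ a *corner* if $D_k+D_{k+1}$ contains a disc of radius $\eta_k$ in frame $k$. We show that there are infinitely many corners.

Suppose there are none from $k_1$ onward. For $k\ge k_1$, choose a linear functional $f_k$ under which $K_k$ has width one and $D_k+D_{k+1}$ has width $O(\eta_k)$. Both $f_k$ and $f_{k+1}$ are $O(\eta_k)$ on a diameter vector of $D_{k+1}$. Both give $K_{k+1}$ width $1+O(\eta_k)$. With suitable signs, $f_{k+1}-f_k$ therefore has norm $O(\eta_k)$ in frame $k$.

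By (7), the width of $K_{k_1}$ under $f_k$ is at least $1-C\sum_j\eta_j\ge1/2$. So, in the original coordinates, every $K_k$ lies in a strip of width at most $2\operatorname{diam}K_{k_1}$. Its area tends to infinity, and it is approximately realized with probability at least $c_1/2$. This contradicts (F3).

***Step 6: each corner doubles the number of visits.*** Put $\lambda_k=1/4+C_3\sum_{j\ge k}\eta_j$, with $C_3$ large. We may assume $\lambda_k\le1/2$. Call an open path $\gamma$ *centred at stage $k$* if, in frame $k$,
$$
\operatorname{per}\gamma=\operatorname{per}K_k,\qquad y:=s(K_k)-s(\gamma)\in\lambda_kK_k.
$$
Such a path lies in $B_M$. On the event $G_k$ of frame $k$, its hull is $\approx K_k-y$.

Work on $\bigcap_jG_j$. Let $\gamma$ be centred at stage $k+m$, where $m\in\{1,2\}$. Put $D=D_k+\dots+D_{k+m-1}$ and $\lambda=\lambda_{k+m}$. By (6), we can write $y\approx y'+v$ with $y'\in\lambda K_k$ and $v\in\lambda D$.

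Consider in frame $k$ the windows of perimeter $\operatorname{per}K_k$. By (5), $Y(\gamma)\approx s(K_k)+D-y$. For each $v'\in\eta_kD$ we have $v+v'\in D$. Step 2 therefore gives a window $\gamma'$ with
$$
s(K_k)-s(\gamma')\approx y'-v'.
$$
By (7) and the choice of $C_3$, this window is centred at stage $k$.

Now let $k$ be a corner and $m=2$. The set $\eta_kD$ contains a disc of radius $\eta_k^2$. We obtain at least $c\eta_k^{-6}$ centred windows whose Steiner points are mutually at least $\eta_k^5$ apart.

Two of these windows have disjoint time intervals. If not, all the intervals would contain a common time. None contains another, because their hulls are distinct and have equal perimeter. Ordered by left endpoint, their parts before the common time shrink and their parts after it grow. Each support value is then the maximum of two bounded monotone sequences, so the Steiner points have total variation $O(1)$. Their separation forces variation at least $c/\eta_k$, a contradiction.

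Fix $J$. By Step 5, for large $k$ every path centred at stage $k$ contains $2^J$ subpaths with disjoint time intervals that are centred at stage zero. By (F2), (7) and translation by $\mathbb Z^2$, a tame path centred at stage $k$ exists with probability at least $c_2>0$. Here $c_2$ does not depend on $k$ or $\Lambda_0$, so we may assume $\sum_jP(G_j^c)<c_2/2$.

Each of the $2^J$ subpaths has diameter above three in the original coordinates, and so contains a whole segment of the tame path. Thus, with probability at least $c_2/2$, at least $2^J$ cells meet the fixed bounded set $\Lambda_0B_M$. As $J$ is arbitrary, this contradicts local finiteness. We have proved $\ell_*(-\chi)=-\ell_*(\chi)$.

***Remaining assertions.*** Let $\ell<\ell_*(\chi)$. Theorem 1 for $-\chi$ bounds the diameters of all components of $\{\chi(F_\theta)\le\ell\}$. By planar duality, $\{\chi(F_\theta)>\ell\}$ then crosses every sufficiently large rectangle in both directions. Joining crossings gives an unbounded component. Circuits in large annuli make it unique. Together with Theorem 1, this proves convergence of the percolation level.

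It remains to show $\ell_c>0$. Fix $m$, and take $m$ concentric circles in a large shell. Make them so far apart that the covariance matrix of $Z$ at any $m$ points, one on each circle, is at least $I/2$. Put a net of mesh $x^{3/2}$ on each circle, where $x$ is small.

Except with probability $O(e^{-c/x})$, a crossing in $\{|Z|<x\}$ gives a net point with $|Z|<2x$ on every circle. Such a crossing therefore has probability $O((x^{-3/2}x^2)^m)=O(x^{m/2})$. For large $m$ and small $x$, this is below the value of $p_0$ for $\delta=x/2$. Lemma 2(i) gives $\ell_*(-|\cdot|)\le-x/2$, so $\ell_c>0$. ∎

### A.3 Proof of Theorem 3

Put $W_n=F_0-\sqrt n\,\phi$, let $\theta$ be uniform, and fix a large $C_1$. Let $\Omega_n$ be the event that, on $B(0,2n^{C_1})$,
$$
|W_n|\le C\sqrt{\log n},\qquad |\nabla W_n|+|\nabla F_\theta|\le\log n.
$$
Then $P(\Omega_n)\to1$. Indeed, with probability tending to one all first and second derivatives are bounded by $n^2$, so a grid of mesh $n^{-2}$ suffices. On that grid, Hoeffding's inequality bounds $W_n$. Symmetrization and conditional Hoeffding bounds show that the expected maximum of the gradients is $O(\sqrt{\log n})$.

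**Lemma 4.** *There is $c_3>0$ such that the following holds for fixed $\delta>0$, large $n$, and $1\le L\le n^{c_3}$. Let $U$ be either $F_\theta$ or $W_n(s+\cdot)$. In the second case, assume $|s|\le n^{C_1}$ and $|\phi|\le n^{-1/3}$ on $B(s,3L)\cup B(2s,6L)$. Then, for either sign and all $\ell$,*
$$
P\{\pm T_L(U)>\ell+\delta,\ \Omega_n\}\le4P\{\pm T_L(Z)>\ell\}+\exp(-n^{c_3}).
$$

*Proof.* We use Lindeberg replacement with a multiplicative error. Approximate the fields by piecewise constant functions on a grid of mesh $n^{-2c_3}$. This replaces $\pm T_L$ by a function $\tau$ of $m=O(n^{3dc_3})$ real coordinates. The error is $o(1)$ for $U$ on $\Omega_n$. For $Z$ it exceeds $\delta/8$ with probability $o(\exp(-n^{c_3}))$, by Gaussian concentration.

Let $\zeta$ have independent logistic coordinates of scale $1/\lambda$, where $\lambda=n^{2c_3}$. Put $g(x)=P\{\tau(x+\zeta)>\ell+\delta/2\}$. Differentiating the logistic density gives
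$$
|\partial^\alpha g|\le C\lambda^{|\alpha|}g\quad(|\alpha|\le3),\qquad g(x+y)\le g(x)e^{\lambda\|y\|_1}.
$$
Choose $c_3$ so that $\lambda m\le n^{1/20}$.

A summand $\xi$ of $\sqrt n\,U$ is centred and bounded. Its covariances differ from those of $Z$ by $O(n^{-1/3})$. Taylor's formula gives, uniformly in $x$,
$$
Eg(x+\xi/\sqrt n)\le(1+Cn^{-6/5})\,Eg(x+Z/\sqrt n).
$$
Replacing the $n$ summands one at a time yields $Eg(U)\le2Eg(Z)$. Finally, adding $\zeta$ changes $\tau$ by more than $\delta/8$ with probability $o(\exp(-n^{c_3}))$. ∎

*Proof of (a).* By Lemma 4, it suffices to show that $T_L(Z)\to\ell_c$ in probability. Lemma 2(i) gives the upper bound. If $\ell<\ell_c$, then $P\{T_{3L}(Z)>\ell\}$ is bounded below. By covering, so is the probability of crossing $\{0.9L\le|t|\le2.1L\}$ above level $\ell$. Lemma 3 with $r=L/10$ gives $P\{T_L(Z)>\ell-\delta\}\to1$. ∎

*Proof of (b).* The estimator is linearly equivariant, so we use the coordinates in (S1) or (S2). Put $S(t)=\sqrt n|\phi(t)|$. The inequality $1-\sqrt{1-x}\le\sqrt x$ gives $|\hat\phi-\mathcal C|\le C/\sqrt n$ on the filter. When $b'\le b_n\le b''$, Parseval's identity gives
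$$
n\int(\hat f-f)^2\le C\int_{A_n(b_n)}(1+|W_n|^2)+\int_{A_n(b'')^c}S^2. \tag{8}
$$
Note that $E|W_n(t)|^2\le1$. It thus suffices to enclose the filter in a nonrandom bounded set of volume $O(n\mathcal R_n)$ and to bound the last integral.

*Case* (S2). Put $\rho=(\log n)^{1/\beta}$, so that $n\mathcal R_n\asymp\rho^d$. Outside $B(0,\rho)$ we have $|\phi|\le C/n$. A filter leaving $B(0,3\rho)$ crosses one of $O(1)$ shells of radius $\rho/10$ centred on $|s|=2\rho$, with $|W_n|\ge b'-o(1)$. By Lemmas 2 and 4, this has probability tending to zero.

On $\Omega_n$, the filter $A_n(b'')$ contains the ball where $\exp(-|t|^\beta)\ge C\sqrt{\log n/n}$. Outside that ball, $\int S^2\le C\rho^{d-\beta}\log n=C\rho^d$.

*Case* (S1). Put $w(t)=1+\sum_i|t_i|^{\beta_i}$ and $v_n=n^{\sum_i1/(2\beta_i)}$. Then $n\mathcal R_n\asymp v_n$. For each fixed $x>0$,
$$
\operatorname{vol}\{w\le x\sqrt n\}=O(v_n),\qquad\int_{S\le x}S^2=O(v_n).
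$$
Let $L_n=n^c$ with $c$ small. If $w(s)\ge n^{2/5}$, then $|s|>L_n$. In that case $w\asymp w(s)$ on $B(s,100L_n)$, and $w\ge cw(s)$ on $B(2s,100L_n)$.

Fix $\ell_1\in(\ell_c,b')$. Let $E_n$ be the event that no path in $\{|W_n|>\ell_1\}$ joins a point $s$ with $n^{2/5}\le w(s)\le n$ to distance $L_n$ from $s$. Lemmas 2 and 4, with a union bound over polynomially many shells, give $P(E_n)\to1$. Near a point with $w=x\sqrt n$ we have $S\le C/x$. So, for large fixed $x$, the event $E_n$ confines the filter to $\{w\le x\sqrt n\}$.

It remains to prove that, when $S(t)$ exceeds a large constant,
$$
P\{t\notin A_n(b''),\ \Omega_n,\ E_n\}\le C/S(t)^2. \tag{9}
$$
Integrating (9) against $S^2$ then bounds the last term of (8) by $O_P(v_n)$.

If $t\notin A_n(b'')$, the closed set $\{|F_0|\le b''\}$ contains $t$ or separates it from the origin. A closed set that separates two points of $\mathbb R^d$ has a component that separates them (the Phragmén–Brouwer property; Wilder, 1949). In either case, a component meets the segment $[0,t]$ at a point $s$ and reaches distance $\min(|s|,|s-t|)$ from $s$.

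On $\Omega_n$ we have $cS(t)\le S(s)\le C\sqrt{\log n}$, so $n^{2/5}\le w(s)\le n$. Within distance $L_n$ of $s$, the component satisfies $|W_n|\ge\max\{b'',cS(t)\}$. The event $E_n$ therefore forces $|s-t|\le L_n$. There are two possibilities.

* If $|s-t|\le S(t)$, then $|W_n|\ge cS(t)$ somewhere in $B(t,S(t))$. The expected supremum of $|W_n|$ on a unit ball is uniformly bounded, by the bracketing maximal inequality (van der Vaart, 1998, Corollary 19.35). Bounded differences give probability at most $CS(t)^d\exp\{-cS(t)^2\}$.
* Otherwise, $2^k\le|s-t|<2^{k+1}$ for some $k$ with $S(t)/2\le2^k\le L_n$. One of $O(1)$ shells of radius $2^k/3$ near $t$ is then crossed in $\{|W_n|>\ell_1\}$. By Lemmas 2 and 4, these events have total probability at most $C\exp\{-S(t)^c\}+C\exp(-n^c)$.

Since $S(t)\le C\sqrt{\log n}$ here, both bounds imply (9). ∎

### A.4 Proof of Theorem 4

By affine invariance, take $\phi(t)=e^{-|t|^2/2}$. Fix $\ell\ge1.9$. Almost surely $\ell$ is a regular value of $|Z|$. Orient its level curves so that higher values lie on the left.

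***Level curves are short.*** Suppose a level curve meets the open disc $B(t_0,5)$ and reaches distance greater than $5N$ from $t_0$. Follow it forward from the disc to such a point. Let $t_{k+1}$ be the last point of this arc in the closed disc of radius five about $t_k$.

The points $t_1,\dots,t_N$ are mutually at least five apart, with $|t_k-t_{k-1}|=5$ and $|Z(t_k)|=\ell$. Moreover $\partial_k|Z|(t_k)\ge0$, where $\partial_k$ is the unit counterclockwise derivative along the circle about $t_{k-1}$.

Parametrize such chains by their $N$ angles, on the open set where all separations exceed $4.9$. The map to $(|Z(t_k)|)_k$ has a triangular Jacobian with diagonal entries $5\partial_k|Z|(t_k)$.

Consider the complex Gaussian vector $(Z(t_k),\partial_kZ(t_k))_{k\le N}$. The diagonal blocks of its covariance matrix are identities. A point at distance $r\ge4.9$ contributes at most $2r^2e^{-r^2/2}$ to an absolute row sum. By disc packing, each off-diagonal absolute row sum is at most
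$$
\sum_{j\ge1}2(2j+3)^2(4.9j)^2e^{-(4.9j)^2/2}<0.01.
$$
The density of the vector is therefore at most $(1.01/0.99)^{2N}$ times that of independent circular normal variables of variance $1.01$.

By Bulinskaya's lemma, almost surely no chain has a vanishing Jacobian. The Kac–Rice bound (Azaïs and Wschebor, 2009, Chapter 6) then shows that the expected number of chains is at most
$$
\left\{10\pi\Big(\frac{1.01}{0.99}\Big)^2\frac{\ell\,e^{-\ell^2/1.01}}{\sqrt{1.01\pi}}\right\}^N\le0.98^N. \tag{10}
$$
The last fraction is the density of the modulus at $\ell$ times the mean positive part of its derivative. It decreases in $\ell$ on $[1.9,\infty)$.

Hence all level curves are closed. By a union bound, the probability that a curve surrounding the origin leaves $B(0,r)$ is at most $Ce^{-cr}$, uniformly in $\ell\ge1.9$.

***The high set is enclosed.*** Let $N_\ell(t)$ be the finite number of level curves surrounding $t$. For $t$ off the level set, put
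$$
\sigma(\ell)=(-1)^{N_\ell(t)}\operatorname{sign}(|Z(t)|-\ell).
$$
Crossing a curve changes both factors, so $\sigma(\ell)$ does not depend on $t$. By ergodicity it is nonrandom.

Closed curves at a regular level persist under small changes of the level. Together with the uniform tail bound, this makes $\sigma$ locally constant on $[1.9,\infty)$. For large $r$ and then large $\ell$, with high probability $|Z|<\ell$ on $B(0,r)$ and no curve surrounds the origin. So $\sigma\equiv-1$.

Every point of $\{|Z|>1.9\}$ is thus surrounded by a level curve, which encloses its whole component. A crossing of the shell of radius $L$ in this set forces a level curve of some diameter $x\ge L$ that meets $B(0,2L+x)$. By (10) and a union bound, this has probability tending to zero. Hence $\ell_c\le1.9$. The remaining statements follow from Theorem 3(b) with $b_n=2$. ∎
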